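\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dist}{dist}

\title{Risk-averse Markov decision problems with an unknown finite noise law:
asymptotic optimality of adaptive robust control among time consistent criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize\noindent
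\begin{tabular}{l p{360pt}}
\hline\\[-.4em]
\textsc{Abstract:} & We consider risk-averse control problems with exponential criterion, driven by observed i.i.d.\ noise that takes $d+1$ values and has a completely unknown law. A time consistent criterion may overstate the true performance of a strategy (exposure), and it may understate the performance guaranteed in every model (conservatism). We measure both errors in the worst case over control problems, in units of inverse risk aversion, and determine their trade-off among all normalized, monotone, cash additive, time consistent criteria. The answer is exact up to constant factors when the allowed exposure is bounded away from zero, and up to a factor $1+o(1)$ when it tends to zero as the horizon $T$ grows. In both regimes it is attained by adaptive robust criteria. For criteria that do not depend on $T$ and have bounded exposure, the smallest possible upper limit of conservatism divided by $\sqrt{T\ln\ln T}$ is $\sqrt{8d}$.\\[.6em]
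\textsc{Keywords:} & adaptive robust control, model uncertainty, risk-sensitive control, time consistency, recursive confidence regions, law of the iterated logarithm.\\[.4em]
\textsc{MSC2020:} & 90C40, 93E35, 91G70, 62F25, 62C20\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

The purpose of this paper is to identify a sense in which the \emph{adaptive robust} method is the best way of combining dynamic programming with an unknown model, and to find the confidence regions that make it so. The method was introduced in \cite{BCCCJ}. At each step of the Bellman recursion it takes the worst case over a confidence region, which is updated along the trajectory as in \cite{BCC17}. Bielecki, Chen and Cialenco \cite{BCC21} extended it to risk-sensitive problems with finite horizon. They proved the dynamic programming principle and compared the method numerically with adaptive and strong robust control. Numerical and nonparametric developments can be found in \cite{CL,BC}, and likelihood regions were used in recursive preferences in \cite{ES07}.

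These results say how to optimize the adaptive robust criterion. They do not say what its value guarantees in the true model, how the confidence level should be chosen, or whether a different recursion would do better. The difficulty is that the true law is not among the laws over which the worst case is taken, since it gives positive probability to histories on which the region misses the true parameter. Nor can it simply be added. The smallest rectangular set of laws, in the sense of \cite{ES03,Iy}, that contains all i.i.d.\ laws contains every law; Ramdas, Ruf, Larsson and Koolen \cite{RRLK} show this for binary sequences. Hence a recursive criterion that learns can only approximate the worst case over fixed models. Iancu, Petrik and Subramanian \cite{IPS} posed the general problem of approximating a static coherent risk measure by a time consistent one within multiplicative factors. They identified the tightest upper bound and proved that computing the factors is NP-hard in general. The papers \cite{IPS,RRLK} are the closest to ours.

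We solve an approximation problem of this kind for the family of all i.i.d.\ laws on $d+1$ symbols, allowing an error on each side. Fix a risk sensitivity factor $\gamma<0$. A criterion has \emph{exposure} $\Delta$ if the largest amount by which it can overstate the true risk-sensitive value of a reward is $\Delta/|\gamma|$. It has \emph{conservatism} $\Lambda$ if the largest amount by which it can fall below the value guaranteed in all models is $\Lambda/|\gamma|$. Let $\Lambda^*(T,\Delta)$ be the least conservatism of a normalized, monotone, cash additive, time consistent criterion with horizon $T$ and exposure at most $\Delta$. The competing criteria need not be convex or Markovian. Theorem~\ref{th:main} shows that
\begin{align*}
1+\Lambda^*(T,\Delta)&\asymp 1+\sqrt T\,e^{-\Delta/d} &&\text{for $\Delta$ bounded away from $0$},\\
\Lambda^*(T,\Delta)&\sim T\,\Phi\big(T^{-1}\ln(1/\Delta)\big) &&\text{as $T\to\infty$ and $\Delta\to0$},
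\end{align*}
where $\Phi$ is the explicit function \eqref{eq:Phi}. If $\ln(1/\Delta)=o(T)$, the second expression is asymptotic to $\sqrt{8dT\ln(1/\Delta)}$. Adaptive robust criteria attain both bounds, and adaptive and strong robust control are the two ends of the curve. Theorem~\ref{th:lil} gives the corresponding law of the iterated logarithm for an infinite horizon. In contrast, likelihood regions with a fixed, sufficiently high confidence level are suboptimal: their exposure is of order $\ln T$, whereas bounded exposure is available for the same order of conservatism.

We use several classical ideas. The term $\frac d2\ln T$ is the redundancy of universal coding \cite{KT,Ri}. Mixing priors over geometric scales goes back to Robbins \cite{Ro}, and priors with an atom were used by Bickel \cite{Bi} to do well at one point at a bounded cost elsewhere. One of our lower bounds uses a change of measure in the manner of Lai and Robbins \cite{LR}.

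Section~\ref{sec:problem} sets up the control problems and the class of criteria. Section~\ref{sec:ar} bounds the errors of adaptive robust criteria. Section~\ref{sec:opt} proves lower bounds for all criteria, and then the main theorem. Section~\ref{sec:inf} treats the infinite horizon, and Section~\ref{sec:ex} compares the three methods considered in \cite{BCC21}.

The scope of the results should be kept in mind. We make no claim about the risk-seeking case $\gamma>0$ or about Gaussian noise, both of which appear in \cite{BCC21}. We impose no ergodicity or other structure on the controlled system. Accordingly, both errors are worst-case quantities, and in a particular problem they may be much smaller.

\section{Risk-sensitive control problems and time consistent criteria}\label{sec:problem}

Let $k\ge2$, $d=k-1$ and $\sZ=\{1,\dots,k\}$, and let $\Theta$ be the set of all probability vectors on $\sZ$. Under $\bP_\theta$, $\theta\in\Theta$, the observed variables $Z_1,Z_2,\dots$ are i.i.d.\ with law $\theta$. We put $H_t=(Z_1,\dots,Z_t)$. For $h\in\sZ^t$ we write $\bP_\theta(h)=\bP_\theta(H_t=h)$, we denote by $n_z(h)$ the number of occurrences of $z$ in $h$, and by $hz$ the history $h$ followed by $z$. The unit vectors of $\bR^k$ are $\mathbf e_z$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

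A control problem consists of a finite action set $A$, dynamics
\[
X_{t+1}=S(X_t,\varphi_t,Z_{t+1}),\qquad X_0=x_0,
\]
in a Euclidean space, bounded rewards $r_t$, and a discount factor $\beta\in(0,1]$. A strategy $\varphi$ chooses $\varphi_t\in A$ as a function of $H_t$. Its total reward
\[
\xi^\varphi=\sum_{t=0}^{T-1}\beta^tr_t(X_t,\varphi_t)+\beta^Tr_T(X_T)
\]
is thus a function on $\sZ^T$. We fix $\gamma<0$ and define, for $\xi:\sZ^T\to\bR$,
\[
J_\theta(\xi)=\frac1\gamma\ln\bE_\theta e^{\gamma\xi},\qquad \underline J(\xi)=\min_{\theta\in\Theta}J_\theta(\xi).
\]
The controller would like to maximize $J_{\theta^*}(\xi^\varphi)$, but does not know the true parameter $\theta^*$. The guaranteed value $\underline J$ is not time consistent, and so it is replaced by a criterion of the following type.

\begin{definition}\label{def:crit}
A \emph{recursive criterion} with horizon $T$ is a family of coordinatewise nondecreasing maps $\rho_h:\bR^k\to\bR$, $h\in\sZ^t$, $0\le t<T$, with $\rho_h(0)=0$ and $\rho_h(v+b\mathbf 1)=\rho_h(v)+b$ for $b\in\bR$. The value of $\xi$ is $V(\xi)=V_\emptyset(\xi)$, where
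\[
V_h(\xi)=\xi(h)\ \text{ for } h\in\sZ^T,\qquad V_h(\xi)=\rho_h\big(V_{h1}(\xi),\dots,V_{hk}(\xi)\big)\ \text{ otherwise}.
\]
The \emph{exposure} and the \emph{conservatism} of the criterion are
\[
\Delta_T=|\gamma|\sup_\xi\big(V(\xi)-\underline J(\xi)\big),\qquad
\Lambda_T=|\gamma|\sup_\xi\big(\underline J(\xi)-V(\xi)\big).
\]
\end{definition}

This is the usual one-step form of a normalized, monotone, cash additive, time consistent criterion; see \cite{CK}. The maps $\rho_h$ may depend on $\gamma$, on $T$ and on the whole history, but the same maps must value every reward. Taking $\xi=0$ shows that $\Delta_T,\Lambda_T\ge0$. The next lemma gives their meaning for control.

\begin{lemma}\label{lem:control}
In any control problem, if $\varphi^*$ maximizes $V(\xi^\varphi)$, then for every $\theta^*\in\Theta$,
\[
J_{\theta^*}(\xi^{\varphi^*})\ge V(\xi^{\varphi^*})-\frac{\Delta_T}{|\gamma|},\qquad
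V(\xi^{\varphi^*})\ge\max_\varphi\underline J(\xi^\varphi)-\frac{\Lambda_T}{|\gamma|}.
\]
Neither constant can be improved uniformly over control problems. Moreover, the supremum of $\max_\varphi\underline J(\xi^\varphi)-\underline J(\xi^{\varphi^*})$ over all problems and maximizers is $(\Delta_T+\Lambda_T)/|\gamma|$.
\end{lemma}

\begin{proof}
The inequalities follow from the definition. Take $A=\{0,1\}$, $x_0=0$ and $S(x,a,z)=(2k+1)x+z+ka$. Then $X_T$ determines all actions and all noise values. Hence, for any $\xi,\xi'$, a suitable terminal reward turns the problem into a choice at time $0$ between $\xi$ and $\xi'$. The case $\xi=\xi'$ shows that both constants are sharp. For the last claim, let $\xi$ and $\xi'$ approach the suprema defining $\Delta_T$ and $\Lambda_T$, and add constants so that $V(\xi)=V(\xi')=0$.
\end{proof}

\begin{remark}
Let one of the two options in this proof be a sure payment. Then $\Delta_T/|\gamma|$ is the most that can be lost, in the true model, by following the criterion and giving up the sure payment. Likewise, $\Lambda_T/|\gamma|$ is the largest gain that is available in every model and that the criterion nevertheless turns down. Thus the two numbers describe decisions, much like the two errors of a statistical test.
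\end{remark}

It is convenient to work with $F=e^{\gamma\xi}$ and $\cE(F)=e^{\gamma V(\xi)}$. Then $\cE$ is obtained by composing the maps $g_h(f)=\exp(\gamma\rho_h(\gamma^{-1}\ln f))$. They are nondecreasing and positively homogeneous, and $g_h(\mathbf 1)=1$. We extend them to $f\ge0$ by $g_h(f)=\inf_{\varepsilon>0}g_h(f+\varepsilon\mathbf 1)$. The extension keeps these properties and is continuous along decreasing sequences. Therefore $\Delta_T$ and $\Lambda_T$ are the smallest constants for which
\begin{equation}\label{eq:sandwich}
e^{-\Delta_T}\max_\theta\bE_\theta F\le\cE(F)\le e^{\Lambda_T}\max_\theta\bE_\theta F\qquad\text{for all }F:\sZ^T\to[0,\infty).
\end{equation}
Finally, we put
\begin{equation}\label{eq:w}
w_h(z)=g_h(\mathbf e_z)\in[0,1],\qquad \Pi(z_1\dots z_t)=\prod_{s=0}^{t-1}w_{z_1\dots z_s}(z_{s+1}).
\end{equation}

\section{The adaptive robust criteria}\label{sec:ar}

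Given nonempty compact sets $\Theta_h\subset\Theta$, we obtain a recursive criterion by taking
\begin{equation}\label{eq:g}
g_h(f)=\max_{\theta\in\Theta_h}\sum_z\theta(z)f(z).
\end{equation}
The choice $\Theta_h=\Theta$ is the \emph{strong robust} criterion. Let $\widehat\theta_t$ be the empirical law of $H_t$, and write $\KL(p\|q)=\sum_zp(z)\ln(p(z)/q(z))$. The \emph{adaptive robust criterion with radii} $\kappa_t\ge0$ has $\Theta_\emptyset=\Theta$ and, for $t\ge1$,
\[
\Theta_h=\tau(t,\widehat\theta_t),\qquad \tau(t,p)=\{\theta\in\Theta:\ t\KL(p\|\theta)\le\kappa_t\}.
\]
A constant radius $\kappa$ gives the likelihood ratio region, whose asymptotic confidence level at interior parameters is $\bP(\chi^2_d\le2\kappa)$. By backward induction, $\max_\varphi V(\xi^\varphi)=\gamma^{-1}\ln W_0(x_0,p)$ for any $p\in\Theta$, where $\tau(0,p)=\Theta$ and
\begin{align*}
W_T(x,p)&=e^{\gamma\beta^Tr_T(x)},\\
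W_t(x,p)&=\min_{a\in A}\max_{\theta\in\tau(t,p)}e^{\gamma\beta^tr_t(x,a)}\sum_z\theta(z)\,W_{t+1}\Big(S(x,a,z),\frac{tp+\mathbf e_z}{t+1}\Big).
\end{align*}
These are the adaptive robust Bellman equations of \cite{BCC21}, written for $\gamma<0$.

Call a law $\bQ$ on $\sZ^T$ \emph{admissible} if it is generated by transition probabilities $\theta_h\in\Theta_h$. For a criterion of the form \eqref{eq:g}, backward induction gives
\begin{equation}\label{eq:two}
\bE_\bQ F\le\cE(F)\le\sum_{h\in\sZ^T}\Pi(h)F(h)\qquad\text{for admissible $\bQ$ and $F\ge0$}.
\end{equation}
To bound the exposure, it is thus enough to dominate each $\bP_\theta$ by a multiple of an admissible law. To bound the conservatism, it is enough to dominate $\Pi$ by a multiple of a mixture of the laws $\bP_\theta$.

\subsection{The bound on exposure}

For $h\in\sZ^t$, $t\ge1$, let $\widehat\bP(h)=\max_\theta\bP_\theta(h)$ and $\ell_h(\theta)=t\KL(\widehat\theta_t\|\theta)$. The function $\ell_h$ is convex, and $\bP_\theta(h)=\widehat\bP(h)e^{-\ell_h(\theta)}$. Let $\dist(p,q)$ be the Euclidean distance between $\sqrt p$ and $\sqrt q$. The inequality $-\ln x\ge2(1-\sqrt x)$ gives
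\begin{equation}\label{eq:hell}
\ell_h(\theta)\ge t\dist(\widehat\theta_t,\theta)^2.
\end{equation}
Let $\mu$ be the Dirichlet$(\frac12,\dots,\frac12)$ law on $\Theta$, and let $M=\int\bP_\theta\,\mu(d\theta)$ be the mixture of \cite{KT}. It satisfies $M(hz)/M(h)=(n_z(h)+\frac12)/(t+\frac k2)$. We first record some standard estimates.

\begin{lemma}\label{lem:kt}
A $\dist$-ball of radius $s$ has $\mu$-measure at most $Cs^d$. There is $R\ge16$, depending only on $k$, such that for all $t\ge1$ and $h\in\sZ^t$,
\[
\int e^{-\ell_h/2}\,d\mu\le Ct^{-d/2},\qquad\int_{\{\ell_h\le R\}}e^{-\ell_h}\,d\mu\ge ct^{-d/2}.
\]
\end{lemma}

\begin{proof}
The map $\theta\mapsto\sqrt\theta$ sends $\mu$ to the normalized surface measure on the positive part of the unit sphere, which gives the first claim. By \eqref{eq:hell}, $\mu(\ell_h\le v)\le C(v/t)^{d/2}$, and integration against $\frac12e^{-v/2}dv$ gives the upper bound. Next, $M(h)$ is a constant multiple of $\prod_z\Gamma(n_z(h)+\frac12)/\Gamma(t+\frac k2)$. Stirling's formula therefore yields $\int e^{-\ell_h}d\mu=M(h)/\widehat\bP(h)\ge ct^{-d/2}$. The set $\{\ell_h>R\}$ contributes at most $Ce^{-R/2}t^{-d/2}$ to this integral, so a large $R$ will do.
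\end{proof}

We now construct, for each $\theta$, a prior with a large atom at $\theta$ whose posterior mean stays in the confidence region on \emph{every} history. This includes the histories on which $\theta$ itself is rejected. Put $\omega(\kappa)=\kappa^{d/2}e^{-\kappa}$.

\begin{lemma}\label{lem:exposure}
There are constants $\kappa_*,K\ge1$, depending only on $k$, with the following property. Suppose that $\kappa_t\ge\kappa_*$ and $|\kappa_t-\kappa_s|\le|\ln(t/s)|$ for $1\le s,t\le T$, and let
\[
\overline\Delta=K\sum_{j\ge0:\,4^j\le T}\omega(\kappa_{4^j}).
\]
Then for every $\theta\in\Theta$ there is an admissible law $\bQ_\theta$ such that, for all $h\in\sZ^T$,
\begin{equation}\label{eq:Q}
\bQ_\theta(h)\ge e^{-\overline\Delta}\,\bP_\theta(h),\qquad
\bQ_\theta(h)\ge\frac{c\,e^{-\overline\Delta}\,\omega(\kappa_T)\,\widehat\bP(h)}{(1+\sqrt T\dist(\widehat\theta_T,\theta))^{d+2}}.
\end{equation}
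In particular, $\Delta_T\le\overline\Delta$.
\end{lemma}

\begin{proof}
We take $\kappa_*\ge\max(d,2R)$. Then $|(\ln\omega)'|\le1$ on $[\kappa_*,\infty)$, so that
\begin{equation}\label{eq:slow}
s/t\le\omega(\kappa_s)/\omega(\kappa_t)\le t/s,\qquad 1\le s\le t\le T.
\end{equation}
Let $N=\lfloor\log_4T\rfloor$. For $0\le i\le N$, let $B_i$ be the closed $\dist$-ball of radius $2^{1-i}$ around $\theta$; note that $B_0=\Theta$. Let $\nu_i=c_02^{id}\mu|_{B_i}$, where $c_0=c_0(k)$ is so small that all these measures have mass at most one. Define
\[
\varepsilon_i=K\omega(\kappa_{4^i}),\qquad a_i=\varepsilon_i\prod_{l=i+1}^N(1+\varepsilon_l),\qquad\pi=\delta_\theta+\sum_{i=0}^Na_i\nu_i,
\]
where $\delta_\theta$ is the unit mass at $\theta$. Telescoping and \eqref{eq:slow} give
\begin{equation}\label{eq:a}
1+\sum_{l>i}a_l=a_i/\varepsilon_i,\qquad a_{i+1}\le4a_i,\qquad\pi(\Theta)\le\prod_{i=0}^N(1+\varepsilon_i)\le e^{\overline\Delta}.
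\end{equation}
Let $\bQ_\theta=\pi(\Theta)^{-1}\int\bP_{\theta'}\,\pi(d\theta')$. The first inequality in \eqref{eq:Q} holds because of the atom.

Fix $h\in\sZ^t$ with $1\le t\le T$, and write $\ell=\ell_h$. The transition probability of $\bQ_\theta$ at $h$ is the mean of the probability measure proportional to $e^{-\ell}d\pi$. By Jensen's inequality, this mean lies in $\{\ell\le\kappa_t\}$ provided that
\begin{equation}\label{eq:goal}
\int f\,d\pi\ge0,\qquad\text{where } f=(\kappa_t-\ell)e^{-\ell},
\end{equation}
with $f=0$ on $\{\ell=\infty\}$. So admissibility will follow from \eqref{eq:goal}.

Put $y=\sqrt t\dist(\widehat\theta_t,\theta)+\sqrt R\ge4$. Let $j$ be the largest index in $\{0,\dots,N\}$ such that $j=0$ or $2^{1-j}\ge y/\sqrt t$. Then
\begin{equation}\label{eq:j}
\sqrt t/y<2^j\le\sqrt t.
\end{equation}
Here the first inequality follows from maximality if $j<N$, and from $2^N>\sqrt T/2$ if $j=N$. By \eqref{eq:hell}, $\{\ell\le R\}\subset B_i$ for all $i\le j$. By \eqref{eq:slow} and \eqref{eq:j},
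\begin{equation}\label{eq:eps}
\varepsilon_j\ge K\omega(\kappa_t)y^{-2}.
\end{equation}

The negative part of $f$ satisfies $f^-\le\ell e^{-\ell}\le e^{-\ell/2}$. Lemma~\ref{lem:kt} thus gives
\[
\int_{\{\ell\le R\}}f\,d\mu\ge c\kappa_tt^{-d/2},\qquad\int f^-d\mu\le Ct^{-d/2}.
\]
Choose $\kappa_*$ large, independently of $K$. Then each measure $a_i\nu_i$ with $i<j$ contributes a nonnegative amount to $\int f\,d\pi$. Since $a_{j+1}\le4a_j$, the measures with indices $j$ and $j+1$ (if the latter is present) together contribute at least
\begin{equation}\label{eq:good}
c\kappa_ta_j2^{jd}t^{-d/2}\ge c\kappa_ta_jy^{-d}.
\end{equation}

The rest of $\pi$ has mass at most $a_j/\varepsilon_j$. It is carried by points at distance at most $2^{-1-j}<y/(2\sqrt t)$ from $\theta$. At these points $\sqrt\ell\ge y/2-\sqrt R$, by \eqref{eq:hell}. If in addition $f<0$, then $\ell>R$, and so $y\le4\sqrt\ell$. Hence, at these points,
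\[
y^{d+2}f^-\le C\sup_{v\ge\kappa_t}(v-\kappa_t)v^{d/2+1}e^{-v}\le C\kappa_t\,\omega(\kappa_t).
\]
By \eqref{eq:eps}, the rest of $\pi$ contributes at least $-(C/K)\kappa_ta_jy^{-d}$. For large $K$ this is outweighed by \eqref{eq:good}, which proves \eqref{eq:goal}.

Finally, for $t=T$, Lemma~\ref{lem:kt} and \eqref{eq:j} give $\int e^{-\ell}d\pi\ge a_j\int e^{-\ell}d\nu_j\ge c\varepsilon_jy^{-d}$. Together with \eqref{eq:eps}, this is the second inequality in \eqref{eq:Q}.
\end{proof}

\subsection{The bound on conservatism}

Let $\kl(p,u)$ be the relative entropy of the Bernoulli law with mean $p$ with respect to the one with mean $u$. For $0<p<1$ and $x\ge0$, let $u(p,x)\in[p,1)$ solve $\kl(p,u)=x$, and put $u(1,x)=1$. Since $\kl(p,\cdot)$ is convex, $u(p,\cdot)$ is concave. Define
\begin{equation}\label{eq:Phi}
\sigma(x)=\ln\big(k\,u(1/k,x)\big),\qquad\Phi(x)=\int_0^1\sigma(x/s)\,ds,\qquad\Phi(\infty)=\ln k.
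\end{equation}
Both functions are increasing and concave, vanish at $0$, and tend to $\ln k$ at infinity. Pinsker's inequality gives $\sigma(x)\le C\sqrt x$, and Taylor's formula gives $\sigma(x)\sim\sqrt{2dx}$ as $x\to0$. Consequently,
\begin{equation}\label{eq:Phias}
\Phi(x)\sim\sqrt{8dx}\ \text{ as }x\to0,\qquad c\min(\sqrt x,1)\le\Phi(x)\le C\sqrt x.
\end{equation}
The proof of the next lemma shows that, up to lower order terms, the worst history is one in which all symbols occur at equal rates throughout.

\begin{lemma}\label{lem:cons}
Let $\kappa>0$, and suppose that $\kappa_t\le\kappa+\ln(T/t)$ for $1\le t<T$. Then
\[
\Pi(h)\le\exp\big(T\Phi(\kappa/T)+C\sqrt T\big)M(h),\qquad h\in\sZ^T.
\]
In particular, $\Lambda_T\le T\Phi(\kappa/T)+C\sqrt T$.
\end{lemma}

\begin{proof}
We may assume $T\ge2$. For real $0<n\le t$, put $p=n/t$ and $a_\kappa(n,t)=\ln(u(p,\kappa/t)/p)$. This is a continuous function with values in $[0,\ln(t/n)]$. Fix $h=z_1\dots z_T$, let $h_t=z_1\dots z_t$, and let $N_t=n_{z_{t+1}}(h_t)$.

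There are at most $k$ times $t$ with $N_t=0$, and at each of them $w_{h_t}(z_{t+1})\le1\le(2T+k)M(h_{t+1})/M(h_t)$. At all other times, the data processing inequality gives
\[
w_{h_t}(z_{t+1})\le\frac{N_t}te^{a_{\kappa_t}(N_t,t)}\le\Big(1+\frac k{2t}\Big)\frac{M(h_{t+1})}{M(h_t)}e^{a_{\kappa_t}(N_t,t)}.
\]
The map $\kappa\mapsto a_\kappa$ is nondecreasing and concave and vanishes at $0$, so $a_{\kappa+v}\le a_\kappa+a_v$. The inequality $\kl(p,u)\ge(u-p)^2/(2u)$ for $u\ge p$ gives $a_v(n,t)\le\sqrt{2v/n}+2v/n$. We use this with $v=\ln(T/t)\le\ln(T/N_t)$. Each integer occurs at most $k$ times among the $N_t$, so the terms $a_v$ add up to at most $C\sqrt T$. Writing $a=a_\kappa$, it remains to prove that
\begin{equation}\label{eq:path}
\sum_{t<T:\,N_t\ge1}a(N_t,t)\le\int_0^T\sigma(\kappa/s)\,ds+C\ln T,
\end{equation}
since the integral equals $T\Phi(\kappa/T)$.

For $0<n<t$, write $u=u(p,\kappa/t)$, $b=\ln\frac{1-p}{1-u}>0$ and $v=a+b$. Implicit differentiation of $t\kl(n/t,u)=\kappa$ gives
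\[
\partial_tu=-\frac{b\,u(1-u)}{t(u-p)},\qquad\partial_nu=\frac{v\,u(1-u)}{t(u-p)},
\]
and hence
\[
t\,\partial_ta=1-\frac b{e^b-1},\qquad
n\,\partial_na=\frac v{e^v-1}-1\le0,\qquad
(t-n)\,\partial_nb=\frac v{1-e^{-v}}-1\ge0.
\]
Thus $a$ is nonincreasing in $n$, while $\partial_ta$ lies in $[0,1/t]$ and is nondecreasing in $n$. Put $I(n,t)=\int_0^na(s,t)\,ds$. It follows that $I(\cdot,t)$ is nondecreasing and concave. It also follows that, for $t\ge2$, the function $I(\cdot,t)-I(\cdot,t-1)$ is convex on $[0,t-1]$, with Lipschitz constant $\ln\frac t{t-1}$.

Let $m_z(t)=(n_z(h_t)-1)^+$. Since $a(n,t)\le I(n,t)-I(n-1,t)$ for $n\ge1$, the left side of \eqref{eq:path} is at most
\begin{multline*}
\sum_{t=1}^{T-1}\sum_z\big[I(m_z(t+1),t)-I(m_z(t),t)\big]\\
=\sum_zI(m_z(T),T-1)-\sum_{t=2}^{T-1}\sum_z\big[I(m_z(t),t)-I(m_z(t),t-1)\big].
\end{multline*}
We have $t-k\le\sum_zm_z(t)\le t-1$. Apply Jensen's inequality to each sum over $z$ on the right. This bounds the right side by $k\ln T$ plus the same expression with every $m_z(t)$ replaced by $(t-1)/k$. After undoing the summation by parts, the latter expression equals
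\[
\sum_{t=1}^{T-1}\int_{t-1}^ta(s/k,t)\,ds\le\sum_{t=1}^{T-1}\int_{t-1}^t\big(a(s/k,s)+\ln(t/s)\big)ds.
\]
As $a(s/k,s)=\sigma(\kappa/s)$, this proves \eqref{eq:path}.
\end{proof}

For $\kappa\ge1$ and $v\ge0$ we have $\omega(\kappa+v)\le\omega(\kappa)(1+v)^{d/2}e^{-v}$. Lemmas~\ref{lem:exposure} and~\ref{lem:cons} therefore show that, for $\kappa\ge\kappa_*$, the radii
\begin{equation}\label{eq:radii}
\kappa_t=\kappa+\ln(T/t)
\end{equation}
give
\begin{equation}\label{eq:tuned}
\Delta_T\le\overline\Delta\le C\kappa^{d/2}e^{-\kappa},\qquad\Lambda_T\le T\Phi(\kappa/T)+C\sqrt T.
\end{equation}

To bring the conservatism below $\sqrt T$, we use confidence regions only up to a time $n\in\{1,\dots,T\}$. For $t<n$ we take the radii $\kappa_t=\kappa_*+\ln(n/t)$. For $t\ge n$ the set $\Theta_h$ consists of a single point, the mean of the probability measure proportional to $\bP_\theta(h)G(\theta)\mu(d\theta)$, where
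\[
G(\theta)=\big(1+\sqrt n\dist(\widehat\theta_n,\theta)\big)^{d+2}.
\]
We call this the adaptive robust criterion \emph{stopped at} $n$. Its Bellman equations carry $\widehat\theta_{\min(t,n)}$ as one more state variable.

\begin{lemma}\label{lem:stopped}
The criterion stopped at $n$ satisfies $\Lambda_T\le C\sqrt n$ and $\Delta_T\le\frac d2\ln(T/n)+C$.
\end{lemma}

\begin{proof}
Let $h\in\sZ^T$, and let $h'$ consist of its first $n$ symbols. The product of the prescribed transition probabilities along $h$, from time $n$ on, is
\[
U(h)=\frac{\int\bP_{\theta'}(h)G(\theta')\mu(d\theta')}{\int\bP_{\theta'}(h')G(\theta')\mu(d\theta')}.
\]
Since $1\le G\le e^{C\sqrt n}$, we have $U(h)\le e^{C\sqrt n}M(h)/M(h')$. By Lemma~\ref{lem:cons} with horizon $n$ and by \eqref{eq:Phias}, $\Pi(h')\le e^{C\sqrt n}M(h')$. Thus $\Pi(h)=\Pi(h')U(h)\le e^{C\sqrt n}M(h)$, which proves the first claim.

Fix $\theta\in\Theta$, and let $\bQ_\theta$ be given by Lemma~\ref{lem:exposure} with horizon $n$. The law $h\mapsto\bQ_\theta(h')U(h)$ is admissible. By \eqref{eq:Q} and \eqref{eq:tuned}, $\bQ_\theta(h')\ge c\widehat\bP(h')/G(\theta)$. By \eqref{eq:hell}, $G\le Ce^{\ell_{h'}/2}$, so the denominator of $U(h)$ is at most $Cn^{-d/2}\widehat\bP(h')$.

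If $\ell_h(\theta')\le R$, then \eqref{eq:hell} gives $\sqrt n\dist(\theta',\theta)\le\sqrt R+\sqrt{\ell_h(\theta)}$, and hence
\[
G(\theta)\le G(\theta')\big(1+\sqrt R+\sqrt{\ell_h(\theta)}\big)^{d+2}\le CG(\theta')e^{\ell_h(\theta)}.
\]
By Lemma~\ref{lem:kt}, the numerator of $U(h)$ is therefore at least $cT^{-d/2}G(\theta)\bP_\theta(h)$. The three estimates together give $\bQ_\theta(h')U(h)\ge c(n/T)^{d/2}\bP_\theta(h)$, and the second claim follows from \eqref{eq:two}.
\end{proof}

\section{Optimality among time consistent criteria}\label{sec:opt}

We now consider an arbitrary recursive criterion with $\Delta_T<\infty$. Its conservatism is finite too: since $\cE(F)\le\max F\le k^T\max_\theta\bE_\theta F$, we always have $\Lambda_T\le T\ln k$.

The first lemma shows that the numbers $w_h(z)$ in \eqref{eq:w} must act as upper confidence bounds, even if the criterion was not built from confidence regions. For $\theta$ in the interior of $\Theta$ and $w\in(0,1]^k$, let
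\[
D(\theta,w)=\inf\Big\{\KL(\theta\|q):\ 0<q\le w,\ \sum_zq(z)\le1\Big\}.
\]

\begin{lemma}\label{lem:reduce}
All $w_h(z)$ are positive, and $\Pi(h)\le e^{\Lambda_T}\widehat\bP(h)$ for $h\in\sZ^t$, $1\le t\le T$. For interior $\theta$, the numbers $D_t(\theta)=\bE_\theta D(\theta,w_{H_t})$ satisfy
\[
\sum_{t=0}^{T-1}D_t(\theta)\le\Delta_T.
\]
\end{lemma}

\begin{proof}
By homogeneity and normalization, $\cE(1_{\{H_t=h\}})=\Pi(h)$. The first two claims thus follow from \eqref{eq:sandwich}.

Put $K_h=1$ for $h\in\sZ^T$, and define backwards
\[
K_h=\max\Big\{\sum_z\theta(z)K_{hz},\ \max_z\frac{\theta(z)K_{hz}}{w_h(z)}\Big\}.
\]
We claim that there is a function $F^h\ge0$ on the continuations of $h$ whose value at $h$, computed with the maps $g$, is $1$, and for which $\bE_\theta[F^h\mid H_t=h]=K_h$. For $h\in\sZ^T$ take $F^h=1$. Suppose that the $F^{hz}$ are given. If the first term attains the maximum, let $F^h=F^{hz}$ on each branch $hz$. If the second term attains it at $z$, let $F^h=F^{hz}/w_h(z)$ on the branch $hz$ and $F^h=0$ on the other branches. The value at $h$ is $g_h(\mathbf 1)=1$ in the first case, and $g_h(\mathbf e_z)/w_h(z)=1$ in the second. This proves the claim. Applying \eqref{eq:sandwich} to $F^\emptyset$ gives $\ln K_\emptyset\le\Delta_T$.

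The vector $q_h(z)=\theta(z)K_{hz}/K_h$ satisfies $0<q_h\le w_h$ and $\sum_zq_h(z)\le1$. Hence
\[
D_t(\theta)\le\bE_\theta\KL(\theta\|q_{H_t})=\bE_\theta\big[\ln K_{H_t}-\ln K_{H_{t+1}}\big].
\]
The right sides add up to $\ln K_\emptyset$.
\end{proof}

We shall use two elementary bounds, valid for every $z$:
\begin{equation}\label{eq:D}
D(\theta,w)\ge\tfrac12\big((\theta(z)-w(z))^+\big)^2,\qquad
\theta(z)\ln^+\frac{\theta(z)}{w(z)}\le D(\theta,w)+\sqrt{2D(\theta,w)}.
\end{equation}
Indeed, if $\sum_zq(z)\le1$, then $\KL(\theta\|q)$ is at least the sum over $z$ of the nonnegative terms $\int_{q(z)}^{\theta(z)}(\theta(z)-v)v^{-1}dv$. This gives the first bound. With $x=\ln^+(\theta(z)/w(z))$, it also gives $D(\theta,w)\ge\theta(z)(x-1+e^{-x})\ge\theta(z)x^2/(2+x)$, which implies the second.

Let $\overline D_t$ be the average of $D_t(\theta)$ under the uniform law on $\Theta$. Then $\sum_{t<T}\overline D_t\le\Delta_T$. The next lemma is the converse of Lemma~\ref{lem:stopped}.

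\begin{lemma}\label{lem:low1}
We have $\Delta_T\ge\frac d2\ln\big(T/(1+\Lambda_T)^2\big)-C$.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $\Theta$, and then draw the noise from $\bP_\theta$. Let $\bE$ be the joint expectation and $L$ the resulting law of the noise. Given $H_t$, the parameter has the Dirichlet law with parameters $\alpha_z=n_z(H_t)+1$, and its mean is $m(z)=\alpha_z/(t+k)$. Put
\begin{gather*}
x_t(z)=\ln\frac{w_{H_t}(z)}{m(z)},\qquad b_t=\sum_zm(z)x_t(z),\\
\zeta_t=\Big(\sum_z\frac1{\alpha_z}\Big)^{1/2},\qquad I_t=\bE[\KL(\theta\|m)\mid H_t].
\end{gather*}

Let $q$ be as in the definition of $D(\theta,w_{H_t})$, and let $y=\ln(q/m)$. Then $y\le x_t$, and $\sum_zm(z)y(z)\le0$ by Jensen's inequality. Hence $\sum_zm(z)(x_t(z)-y(z))\ge b_t^+$, and
\begin{align*}
\KL(\theta\|q)&=\KL(\theta\|m)-\sum_z\theta(z)x_t(z)+\sum_z\theta(z)\big(x_t(z)-y(z)\big)\\
&\ge\KL(\theta\|m)-\sum_z\theta(z)x_t(z)+b_t^+\min_z\frac{\theta(z)}{m(z)}.
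\end{align*}
Given $H_t$, the ratio $\theta(z)/m(z)$ has mean $1$ and variance at most $1/\alpha_z$. So the conditional mean of the minimum is at least $1-\zeta_t$, and
\[
\bE[D(\theta,w_{H_t})\mid H_t]\ge I_t+b_t^--\zeta_tb_t^+.
\]
Let $\eta=1/(1+\Lambda_T)$ and $\eta_t=\min(\eta,\zeta_t)\le1$. The last inequality and $D\ge0$ imply
\begin{equation}\label{eq:lagr}
\bE[D(\theta,w_{H_t})\mid H_t]+\eta_tb_t\ge I_t1_{\{\zeta_t\le\eta\}}.
\end{equation}
We shall take expectations in \eqref{eq:lagr} and sum over $t<T$.

Under $L$, the vector of counts is uniform on its $\binom{t+d}d$ possible values. This gives $\widehat\bP(H_t)\le(t+1)^dL(H_t)$. It also shows that a single count takes any given value with probability at most $d/(t+d)$, so that
\begin{equation}\label{eq:zeta}
\bE\zeta_t\le\sum_z\bE\alpha_z^{-1/2}\le C/\sqrt{t+1}.
\end{equation}
By Lemma~\ref{lem:reduce}, on every path and for every $t\le T$,
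\[
\sum_{s<t}x_s(Z_{s+1})=\ln\frac{\Pi(H_t)}{L(H_t)}\le\Lambda_T+d\ln(t+1).
\]
The sequence $\eta_t$ is nonincreasing on every path, and $b_t=\bE[x_t(Z_{t+1})\mid H_t]$. Summation by parts and \eqref{eq:zeta} therefore give
\begin{equation}\label{eq:abel}
\bE\sum_{t<T}\eta_tb_t=\bE\sum_{t<T}\eta_tx_t(Z_{t+1})\le\eta\Lambda_T+d\sum_{t<T}\frac{\bE\zeta_t}{t+1}\le C.
\end{equation}

Let $\psi$ be the digamma function and $\chi(x)=\psi(x+1)-\ln x$. It is standard that $\frac1{2x}-\frac1{12x^2}\le\chi(x)\le\frac1{2x}$. For the Dirichlet law, $\bE[\theta(z)\ln\theta(z)\mid H_t]=m(z)(\psi(\alpha_z+1)-\psi(t+k+1))$. Thus
\[
I_t=\sum_zm(z)\chi(\alpha_z)-\chi(t+k)\ge\frac{d-\zeta_t^2/6}{2(t+k)},
\]
and in particular $I_t1_{\{\zeta_t\le\eta\}}\ge\frac d{2(t+k)}(1-2\zeta_t/\eta)$. We use this bound for $t\ge\eta^{-2}$, and the bound $I_t\ge0$ for smaller $t$. By \eqref{eq:zeta},
\[
\bE\sum_{t<T}I_t1_{\{\zeta_t\le\eta\}}\ge\tfrac d2\ln(T\eta^2)-C.
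\]
Combining this with \eqref{eq:lagr}, \eqref{eq:abel} and $\sum_{t<T}\overline D_t\le\Delta_T$ completes the proof.
\end{proof}

For small exposure we need a bound with the exact constant. We state it in terms of
\[
\Xi_T=\sum_{t<T}\sqrt{\frac{t+1}T}\;\overline D_t\le\Delta_T,
\]
because the weights will allow us to add up the contributions of different time scales in Section~\ref{sec:inf}.

\begin{lemma}\label{lem:low2}
For all $\varepsilon_0\in(0,1)$ and $\bar x\in(0,\infty)$ there is $\eta>0$, depending only on $k,\varepsilon_0,\bar x$, such that
\[
1/\eta\le\kappa\le\bar xT\quad\text{and}\quad\Xi_T\le\eta e^{-\kappa}
\qquad\text{imply}\qquad\Lambda_T\ge(1-\varepsilon_0)\,T\Phi(\kappa/T).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon\in(0,1)$, and assume $\eta\le1$. In this proof $c'$ and $C'$ are constants that depend on $k$, $\varepsilon$ and $\bar x$. For $\varepsilon T\le t<T$, put
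\[
s_t=(1-\varepsilon)\big(u(1/k,\kappa/t)-1/k\big)\le\bar s:=(1-\varepsilon)d/k.
\]
Since $\kappa/t\le\bar x/\varepsilon$, we have $c'\kappa/t\le s_t^2\le\kappa/t$. By convexity, $\kl(1/k,1/k+s_t)\le(1-\varepsilon)\kappa/t$.

Let $\theta^\circ$ be the uniform vector, and let $v_z$ be the vector with entry $1$ at $z$ and $-1/d$ elsewhere. Then $\KL(\theta^\circ\|\theta^\circ+sv_z)=\kl(1/k,1/k+s)$. For $\theta$ near $\theta^\circ$, the function $s^{-2}\KL(\theta\|\theta+sv_z)$ extends to a positive function of $(\theta,s)$ that is continuous up to $s=0$. We can therefore fix a ball $B\subset\Theta$ around $\theta^\circ$ such that, for all $\theta\in B$, all $z$ and $0\le s\le\bar s$,
\[
\theta(z)\ge\frac{(1-\varepsilon)^2}k,\qquad\theta+sv_z\ge\frac\varepsilon{2k}\mathbf 1,\qquad
\KL(\theta\|\theta+sv_z)\le(1+\varepsilon)\kl\Big(\frac1k,\frac1k+s\Big).
\]
Let $\bE_B$ denote expectation when $\theta$ is uniform on $B$ and the noise has law $\bP_\theta$.

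Fix $\theta\in B$, $z\in\sZ$ and $\varepsilon T\le t<T$, and put $\theta'=\theta+s_tv_z$. Under $\bP_\theta$, the variable $\ln(\bP_\theta(H_t)/\bP_{\theta'}(H_t))$ has mean at most $(1-\varepsilon^2)\kappa$ and variance at most $C'ts_t^2\le C'\kappa$. By Chebyshev's inequality, it exceeds $\kappa$ with probability at most $C'/\kappa$. On the event
\[
E=\{w_{H_t}(z)\le\theta(z)+(1-\varepsilon)s_t\},
\]
the first bound in \eqref{eq:D} gives $D(\theta',w_{H_t})\ge\varepsilon^2s_t^2/2\ge c'/t$. Hence
\[
\bP_\theta(E)\le C'/\kappa+e^\kappa\bP_{\theta'}(E)\le C'/\kappa+C'e^\kappa tD_t(\theta').
\]
The translate $B+s_tv_z$ lies in $\Theta$, so the average of $D_t(\theta')$ over $\theta\in B$ is at most $C'\overline D_t$. Outside $E$ we have
\[
\theta(z)\ln\frac{w_{H_t}(z)}{\theta(z)}\ge\theta(z)\ln\Big(1+\frac{(1-\varepsilon)s_t}{\theta(z)}\Big)\ge\frac{(1-\varepsilon)^2}k\,\sigma(\kappa/t),
\]
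because the middle expression is increasing in $\theta(z)$. We sum over $z$ and $t$, and use $\sigma(x)\le C\sqrt x$ in the error terms. This yields
\begin{equation}\label{eq:pos}
\bE_B\sum_{t<T}\sum_z\theta(z)\ln^+\frac{w_{H_t}(z)}{\theta(z)}\ge(1-\varepsilon)^2\sum_{\varepsilon T\le t<T}\sigma(\kappa/t)-C'\sqrt{\kappa T}\,\big(\kappa^{-1}+e^\kappa\Xi_T\big).
\end{equation}
For the negative parts, the second bound in \eqref{eq:D} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:neg}
\bE_B\sum_{t<T}\sum_z\theta(z)\ln^+\frac{\theta(z)}{w_{H_t}(z)}\le C'\sum_{t<T}\Big(\overline D_t+\overline D_t^{\,1/2}\Big)\le C'\sqrt T\,\big(\Xi_T+\Xi_T^{1/2}\big).
\end{equation}
The difference of the left sides of \eqref{eq:pos} and \eqref{eq:neg} is
\[
\bE_B\ln\frac{\Pi(H_T)}{\bP_\theta(H_T)}\le\Lambda_T+\bE_B\,\ell_{H_T}(\theta)\le\Lambda_T+d.
\]
Here we used Lemma~\ref{lem:reduce} and the bound $\KL(\widehat\theta_T\|\theta)\le\sum_z(\widehat\theta_T(z)-\theta(z))^2/\theta(z)$, whose right side has mean $d/T$.

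Since $\sigma$ is increasing, the sum on the right of \eqref{eq:pos} is at least $T\Phi(\kappa/T)-C\sqrt{\kappa(\varepsilon T+1)}$. The hypotheses give $\kappa^{-1}\le\eta$, $e^\kappa\Xi_T\le\eta$ and $1/T\le\bar x\eta$. Altogether,
\[
\Lambda_T\ge(1-\varepsilon)^2\,T\Phi(\kappa/T)-\big(C\sqrt\varepsilon+C'\sqrt\eta\big)\sqrt{\kappa T}.
\]
By \eqref{eq:Phias}, $\sqrt{\kappa T}\le C(1+\sqrt{\bar x})\,T\Phi(\kappa/T)$. It remains to choose first $\varepsilon$ and then $\eta$ small enough.
\end{proof}

We can now state and prove the main result. Let $\Lambda^*(T,\Delta)$ be the infimum of $\Lambda_T$ over all recursive criteria with $\Delta_T\le\Delta$. Let $\Lambda^{\rm ar}(T,\Delta)$ be the same infimum taken only over the adaptive robust criteria with radii \eqref{eq:radii}, the stopped criteria, and the strong robust criterion. Clearly $\Lambda^*\le\Lambda^{\rm ar}$.

\begin{theorem}\label{th:main}
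Let $\gamma<0$, and let $\Theta$ be the set of all laws on $d+1\ge2$ symbols.
\begin{enumerate}
\item[(i)] For every $\Delta_0>0$ there are $c_1,C_1>0$, depending only on $d$ and $\Delta_0$, such that for all $T\ge1$ and $\Delta\in[\Delta_0,\infty)$,
\[
c_1\big(1+\sqrt Te^{-\Delta/d}\big)\le1+\Lambda^*(T,\Delta)\le1+\Lambda^{\rm ar}(T,\Delta)\le C_1\big(1+\sqrt Te^{-\Delta/d}\big).
\]
\item[(ii)] If $T\to\infty$ and $0\le\Delta=\Delta(T)\to0$, at any rate, then
\[
\Lambda^*(T,\Delta)\sim\Lambda^{\rm ar}(T,\Delta)\sim T\,\Phi\Big(\frac{\ln(1/\Delta)}T\Big).
\]
If in addition $\ln(1/\Delta)=o(T)$, then all three are asymptotic to $\sqrt{8dT\ln(1/\Delta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:low1} gives $1+\Lambda^*\ge c\sqrt Te^{-\Delta/d}$. Together with $\Lambda^*\ge0$, this is the lower bound. Let $C_2$ be the additive constant in Lemma~\ref{lem:stopped}. If $\Delta\ge C_2$, use the criterion stopped at $n=\lceil Te^{-2(\Delta-C_2)/d}\rceil$. Its exposure is at most $\Delta$, and its conservatism is at most $C\sqrt n\le C(1+\sqrt Te^{-\Delta/d})$. If $\Delta_0\le\Delta<C_2$, use the radii \eqref{eq:radii} with a constant $\kappa$ so large that the first bound in \eqref{eq:tuned} is at most $\Delta_0$. The conservatism is then at most $C\sqrt{\kappa T}$.

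(ii) Put $\lambda=\ln(1/\Delta)$, which may be infinite, and fix $\varepsilon\in(0,1)$. If $\Delta=0$, the strong robust criterion gives $\Lambda^{\rm ar}\le T\ln k=T\Phi(\infty)$. Otherwise use \eqref{eq:radii} with $\kappa=(1+\varepsilon)\lambda$. By \eqref{eq:tuned}, the exposure is at most $\Delta$ for large $T$, and the concavity of $\Phi$ gives
\[
\Lambda^{\rm ar}(T,\Delta)\le(1+\varepsilon)T\Phi(\lambda/T)+C\sqrt T.
\]
Since $\lambda\to\infty$, the last term is $o(T\Phi(\lambda/T))$ by \eqref{eq:Phias}.

For the lower bound, choose $\bar x$ with $\Phi(\bar x)\ge(1-\varepsilon)\ln k$, and let $\kappa=\min((1-\varepsilon)\lambda,\bar xT)$. Then $\kappa\to\infty$, and every criterion with exposure at most $\Delta$ satisfies $e^\kappa\Xi_T\le\Delta^\varepsilon\to0$. For large $T$, Lemma~\ref{lem:low2} and the concavity of $\Phi$ give
\[
\Lambda^*(T,\Delta)\ge(1-\varepsilon)T\Phi(\kappa/T)\ge(1-\varepsilon)^2T\Phi(\lambda/T).
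\]
As $\varepsilon$ is arbitrary, the first assertion follows. The second follows from \eqref{eq:Phias}.
\end{proof}

\section{The infinite time horizon case}\label{sec:inf}

The radii \eqref{eq:radii} depend on $T$. For an infinite horizon we need maps $\rho_h$ that are specified once, for histories of all lengths. We call such a criterion \emph{horizon-free}. Its restriction to each horizon $T$ has an exposure $\Delta_T$ and a conservatism $\Lambda_T$. By normalization, both are nondecreasing in $T$. We put $\Delta_\infty=\sup_T\Delta_T$.

\begin{theorem}\label{th:lil}
In the setting of Theorem~\ref{th:main}, every horizon-free recursive criterion with $\Delta_\infty<\infty$ satisfies
\begin{equation}\label{eq:lil}
\limsup_{T\to\infty}\frac{\Lambda_T}{\sqrt{T\ln\ln T}}\ge\sqrt{8d}.
\end{equation}
Conversely, let $\Delta>0$. If $b$ is large enough, depending on $d$ and $\Delta$, then the adaptive robust criterion with radii
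\begin{equation}\label{eq:radii2}
\kappa_t=\ln(b+\ln t)+\big(\tfrac d2+2\big)\ln\ln(b+\ln t)
\end{equation}
has $\Delta_\infty\le\Delta$ and satisfies \eqref{eq:lil} with equality.
\end{theorem}

\begin{proof}
For a horizon-free criterion, the numbers $\overline D_t$ do not depend on $T$. Changing the order of summation, we obtain
\begin{equation}\label{eq:scales}
\sum_{j=0}^N\Xi_{4^j}\le\sum_{t<4^N}\overline D_t\sum_{j:\,4^j\ge t+1}\frac{\sqrt{t+1}}{2^j}\le2\Delta_{4^N}.
\end{equation}
If $\Delta_\infty<\infty$, it follows that $\liminf_jj\,\Xi_{4^j}=0$. Hence, for each $\varepsilon_0$, Lemma~\ref{lem:low2} applies with $\bar x=1$, $T=4^j$ and $\kappa=\ln j$ for infinitely many $j$. Since $\ln j\sim\ln\ln T$, inequality \eqref{eq:lil} follows from \eqref{eq:Phias}.

For large $b$, the radii \eqref{eq:radii2} satisfy the assumptions of Lemma~\ref{lem:exposure} for every $T$. That lemma gives
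\[
\Delta_\infty\le\sum_{j\ge0}\frac C{(b+j\ln4)\ln^2(b+j\ln4)}\le\frac C{\ln b},
\]
which is at most $\Delta$ for large $b$. The radii are increasing, and $\kappa_T\sim\ln\ln T$. Lemma~\ref{lem:cons} with $\kappa=\kappa_T$ and \eqref{eq:Phias} thus give $\Lambda_T\le(1+o(1))\sqrt{8dT\ln\ln T}$.
\end{proof}

\begin{remark}
Let $\beta<1$ and $|r_t|\le\bar r$ for all $t$. The infinite discounted reward $\xi^\varphi$ differs from its truncation at time $T$ by at most $\bar r\beta^T/(1-\beta)$. Both $V$ and $J_\theta$ are $1$-Lipschitz in the supremum norm, so $V(\xi^\varphi)$ is well defined as the limit over truncations. With the radii \eqref{eq:radii2} we obtain, for every strategy, every $\theta^*$ and every $T$,
\[
\underline J(\xi^\varphi)-\frac{\Lambda_T}{|\gamma|}-\frac{2\bar r\beta^T}{1-\beta}\le V(\xi^\varphi)\le J_{\theta^*}(\xi^\varphi)+\frac\Delta{|\gamma|}.
\]
So the infinite horizon adaptive robust value is a lower bound for the true performance, up to a prescribed error that does not depend on the dynamics, the rewards or the discount factor.
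\end{remark}

\section{Comparison of adaptive, strong robust and adaptive robust control}\label{sec:ex}

We close by computing the two errors, in the present model, for the three methods that were compared numerically in \cite{BCC21}.

For \emph{adaptive control}, let $\Theta_h$ consist of the single estimate $(n_z(h)+\frac12)/(t+\frac k2)$, $z\in\sZ$. Then $\cE$ is the expectation under the mixture $M$. Hence $\Lambda_T=0$, and $\Delta_T=\max_h\ln(\widehat\bP(h)/M(h))=\frac d2\ln T+O(1)$ by Lemma~\ref{lem:kt}.

For \emph{strong robust control}, $\cE(F)=\max F$, and so $\Delta_T=0$. Let $h^\circ\in\sZ^T$ be the periodic history $1,2,\dots,k,1,2,\dots$. Then $\Pi(h^\circ)=1$ and $\widehat\bP(h^\circ)\le Ck^{-T}$. By Lemma~\ref{lem:reduce}, $\Lambda_T=T\ln k+O(1)$.

For \emph{adaptive robust control with a fixed confidence level} we have the following result.

\begin{corollary}
If $\kappa_t=\kappa\ge\kappa_*$ for all $t$, then $\Lambda_T\asymp\sqrt T$ and $\Delta_T\asymp\ln T$ as $T\to\infty$, with constants depending on $d$ and $\kappa$.
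\end{corollary}

\begin{proof}
The upper bounds follow from Lemmas~\ref{lem:exposure} and~\ref{lem:cons}. Along $h^\circ$, the empirical law is within $O(1/t)$ of the uniform one. Hence $w_{h^\circ_t}(z)\ge1/k+c/\sqrt t$ for all $z$ and all large $t$, where $h^\circ_t$ is the prefix of length $t$. Lemma~\ref{lem:reduce} then gives $\Lambda_T\ge c\sqrt T$ for large $T$.

Next, take $\eta$ from Lemma~\ref{lem:low2} with $\varepsilon_0=\frac12$ and $\bar x=1$. Since $\Lambda_T=O(\sqrt T)$, there is a constant $\kappa'\ge1/\eta$ such that $\Lambda_T<\frac12T\Phi(\kappa'/T)$ for all large $T$. That lemma forces $\Xi_T>\eta e^{-\kappa'}$ for all large $T$. The lower bound on $\Delta_T$ now follows from \eqref{eq:scales}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
\hline
Method & Exposure $\Delta_T$ & Conservatism $\Lambda_T$\\
\hline
Adaptive & $\frac d2\ln T+O(1)$ & $0$\\
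Adaptive robust, fixed level & $\asymp\ln T$ & $\asymp\sqrt T$\\
Adaptive robust, radii \eqref{eq:radii} & $\le C\kappa^{d/2}e^{-\kappa}$ & $\asymp\sqrt T$\\
Adaptive robust, radii \eqref{eq:radii2} & $\le C/\ln b$ & $\le(1+o(1))\sqrt{8dT\ln\ln T}$\\
Strong robust & $0$ & $T\ln k+O(1)$\\
\hline
\end{tabular}
\caption{The two errors as $T\to\infty$, for fixed $\kappa\ge\kappa_*$ and fixed large $b$.}
\end{table}

Which method is preferable depends on how the two errors are weighed. By Lemma~\ref{lem:low1}, every recursive criterion has $\Delta_T+\Lambda_T\ge\frac d2\ln T-C$. In view of Lemma~\ref{lem:control}, adaptive control is therefore optimal up to an additive constant if the only aim is to approximate the static max-min problem. If instead the exposure has to stay below a fixed positive bound, then conservatism of order $\sqrt T$ is unavoidable, and the adaptive robust criterion with radii \eqref{eq:radii} achieves this order.

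\end{document}
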